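\documentclass[12pt, reqno]{amsart}

\usepackage{amssymb, fullpage, amsmath}
\usepackage[colorlinks]{hyperref}
\hypersetup{citecolor=blue}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\qede}{\hfill $\diamond$}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\HH}{\mathcal H}
\newcommand{\conv}{\mathrm{conv}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Convex analysis in non-commutative groups: separation by translation numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove a Hahn-Banach separation theorem for convex cones with a central unit in arbitrary groups. The separating functions are translation numbers of actions on ordered sets, which for countable groups come from actions on the circle. In particular, a homogeneous quasimorphism is a positive multiple of a translation number exactly when the set on which it is positive is closed under multiplication. We also show that connected locally convex groups are commutative.
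\end{abstract}

\maketitle

\section{Introduction}

\subsection{Background}
Borwein and Giladi~\cite{BG18} call a subset $C$ of a commutative group convex if $x\in C$ whenever $nx$ is a sum of $n$ elements of $C$. In~\cite{BG16} they ask which theorems about topological vector spaces survive in this setting, and they treat separation, extreme points and minimax formulas. Their groups are commutative, and they separate by additive or affine functions. The definition of convexity makes sense in every group, but additive functions are then too scarce. The universal cover of $\mathrm{SL}_2(\R)$ has proper convex neighbourhoods of the identity, and it has no nonzero homomorphism to $\R$. In this note we show that the right replacement for an additive function is Poincar\'e's translation number.

For commutative ordered groups with a unit, separation by additive states goes back to Goodearl and Handelman~\cite{GH76}. The Polymath project~\cite{Pol18} removed commutativity from the analytic form of the Hahn-Banach theorem, by proving that a real-valued $\N$-sublinear function on any group factors through the abelianisation. The Minkowski functional of a convex set in a non-commutative group need not be subadditive, so the geometric form does not follow. Ben Simon and Hartnick~\cite{BH11, BH12} relate invariant partial orders to quasimorphisms, and show that every nonzero homogeneous quasimorphism arises from a partial order. Those which come from the circle are recognised in~\cite{BH11} by the existence of a suitable total order, and in the work of Ghys~\cite{Ghy87} by the existence of a cocycle with values in $\{0,1\}$. Our main point is that convexity alone produces the total order.

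First, we study extreme points. Let $S$ be a normalised compact convex set of homogeneous quasimorphisms with bounded defects. We prove that \emph{the elements on which all members of $S$ are positive form a semigroup if and only if every extreme point of $S$ is a positive multiple of a translation number}. (See Theorem~\ref{thm extreme}.) Already for a single quasimorphism this gives a characterisation of translation numbers which appears to be new. The proof exploits a commutator on which the defect is almost attained. This device was suggested by Calegari's theorem~\cite{Cal09a} that, up to scale and homomorphisms, the rotation quasimorphism is the only one which is extremal for the boundary of a surface. We do not use that theorem.

Second, we deduce the separation theorem. Let $P$ be a convex cone with a central unit $z$ in an arbitrary group, and let $x\notin P$. Then \emph{the group acts on a totally ordered set, with $z$ as a period, so that no element of $P$ moves a certain base point down, while the translation number of $x$ is at most $0$}. (See Theorem~\ref{thm cone}.) No divisibility or amenability is assumed. For countable groups, and for cones with interior in separable topological groups, the ordered set can be taken to be $\R$, and the action covers a continuous action on the circle.

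Finally, we show that if a connected group has arbitrarily small convex neighbourhoods of the identity, then it is commutative. Thus the standing assumption of commutativity in~\cite{BG16} is redundant for connected locally convex groups. (See Section~\ref{sec lc}.)

\subsection{Convexity and quasimorphism basics}
Throughout, $X$ is a group, written multiplicatively, with identity $e$. We write $\N=\{1,2,\dots\}$ and $[x,y]=xyx^{-1}y^{-1}$. For $A\subseteq X$, the set of products of $n$ elements of $A$ is $A^n$. The conjugacy class of $x$ is $x^X$, and a union of conjugacy classes is called \emph{invariant}. If $A$ is invariant then $AB=BA$ for every $B\subseteq X$. In particular,
\begin{align}\label{collect}
(xy)^n\in x^n\big(y^X\big)^n \qquad\text{and}\qquad (xy)^n\in \big(x^X\big)^ny^n .
\end{align}
Topological groups are Hausdorff. If $X$ is connected and $V$ is a neighbourhood of $e$, then $X=\bigcup_nV^n$. The following notions agree with those of~\cite{BG18} when $X$ is commutative.

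\begin{definition}[Convex sets and convex cones]
A set $C\subseteq X$ is convex if $x^n\in C^n$ implies $x\in C$, for all $x\in X$ and $n\in\N$. A set $P\subseteq X$ is a convex cone if $P^2\subseteq P$, and $x^n\in P$ implies $x\in P$.
\end{definition}

\begin{definition}[Unit of a cone]
A unit of a convex cone $P$ is a central element $z$ such that for every $x\in X$ there is $m\in\N$ with $z^mx\in P$.
\end{definition}

In a connected group, every central interior point of $P$ is a unit.

\begin{definition}[Quasimorphism]
A function $\varphi:X\to\R$ is a quasimorphism if $\varphi(x^n)=n\varphi(x)$ for all $x\in X$ and $n\in\Z$, and its defect
\[D(\varphi)=\sup_{x,y\in X}\big|\varphi(xy)-\varphi(x)-\varphi(y)\big|\]
is finite.
\end{definition}

Thus all our quasimorphisms are homogeneous. They are constant on conjugacy classes and additive on commuting elements; see~\cite[Section 2.2]{Cal09b}. Sets of functions on $X$ always carry the topology of pointwise convergence. We shall use the following formula.

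\begin{thm}[Bavard~\cite{Bav91}; see also Lemma 2.24 in~\cite{Cal09b}]\label{thm bavard}
Assume that $\varphi$ is a quasimorphism on $X$. Then $D(\varphi)=\sup_{x,y\in X}\varphi([x,y])$.
\end{thm}

\begin{example}[Lifted homeomorphisms of the circle]\label{ex H}
Let $\HH$ be the group of increasing homeomorphisms of $\R$ which commute with the unit translation $z(s)=s+1$, with the topology of uniform convergence. The translation number $\tau(x)=\lim_n x^n(0)/n$ is a quasimorphism on $\HH$. If $x(0)<0$ then $x^n(0)<0$ for all $n\in\N$, so $\{x\mid x(0)\ge0\}$ is a convex cone with unit $z$. Similarly, $\{x\mid -1<x(0)<1\}$ is an open convex neighbourhood of $e$. The universal cover of $\mathrm{SL}_2(\R)$ is a connected perfect subgroup of $\HH$ containing $z$. The traces of these two sets on it are proper, but they cannot be separated from any point by a nonzero additive function. \qede
\end{example}

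\section{Translation numbers}\label{sec trans}

\subsection{Periodic actions}
To cover groups of any cardinality, we allow the line to be replaced by a chain, that is, a nonempty totally ordered set.

\begin{definition}[Periodic action]
A periodic action of $X$ is an action by order automorphisms on a chain $\Omega$, together with an order automorphism $T$ of $\Omega$, called the period, such that $T$ commutes with $X$, and for all $s,t\in\Omega$ there is $k\in\N$ with $T^ks>t$.
\end{definition}

Fix $o\in\Omega$ and let $h(s)=\max\{k\in\Z\mid T^ko\le s\}$. Then $h(xyo)-h(xo)-h(yo)\in\{0,1\}$. Hence the \emph{translation number}
\[\tau(x)=\lim_{n\to\infty}\frac{h(x^ns)}{n}\]
exists and is a quasimorphism. It does not depend on $o$ or $s$. As on the line, $\tau(x)>0$ if and only if the sequence $(x^ns)_{n\in\N}$ is unbounded above, and in that case $xs>s$ for all $s\in\Omega$. If $\tau(x)>0$ and $\tau(y)>0$, then $(xy)^ns\ge y^ns$. This gives the well-known fact (see for example~\cite{BH12}) that
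\begin{align}\label{tau semigroup}
\tau(x)>0,\ \ \tau(y)>0\quad\Longrightarrow\quad\tau(xy)>0.
\end{align}

\begin{definition}[Circular quasimorphism]
A quasimorphism is circular if it is a positive multiple of the translation number of a periodic action.
\end{definition}

Every homomorphism to $\R$ is circular, since it defines an action by translations. Our test for circularity is a variant of Ghys's criterion~\cite{Ghy87}. For $F:X\to\R$ define the \emph{cross difference}
\[\Delta F(a,a';b,b')=F(ba')+F(b'a)-F(ba)-F(b'a').\]
Also, let $\Lambda_d=d\Z$ for $d>0$, and let $\Lambda_0=\R$.

\begin{prop}[Cross differences and total orders]\label{prop criterion}
Assume that $\varphi$ is a quasimorphism, $d\ge0$, and $F:X\to\Lambda_d$ is such that $F-\varphi$ is bounded and $\Delta F\le d$ everywhere. Then $\varphi$ is circular.
\end{prop}

\begin{proof}
Exchanging $a$ and $a'$ changes the sign of $\Delta F$. So if $d=0$ then $\Delta F=0$. Taking $a=b'=e$ shows that $F-F(e)$ is a homomorphism, which must equal $\varphi$.

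Let $d>0$. On $X\times\Z$, the function $f(x,k)=F(x)/d+k$ is integer valued and satisfies $\Delta f\le1$. For $a,a'\in X\times\Z$, write $a\preceq a'$ if $f(ba)\le f(ba')$ for all $b\in X\times\Z$. This is a left-invariant preorder. It is total, since $f(ba')>f(ba)$ and $f(b'a)>f(b'a')$ together would give $\Delta f(a,a';b,b')\ge2$. Let $\Omega$ be the associated chain, let $o$ be the class of $(e,0)$, and let $T$ be multiplication by $(e,1)$. By totality, $f(a)<f(a')$ implies that $a$ lies strictly below $a'$. Hence $T$ is a period and $h-f$ is bounded. The translation number of $x\in X$ is therefore $\lim_nF(x^n)/(dn)=\varphi(x)/d$.
\end{proof}

\subsection{Actions on the real line}
We now show that under mild assumptions the chain can be taken to be $\R$. For countable groups this is standard.

\begin{prop}[Realisation on the line]\label{prop line}
Assume that $\varphi$ is circular, $z\in X$ is central and $\varphi(z)=1$. Then $\varphi$ is the translation number of a periodic action with period $z$. If, in addition, $X$ is a separable topological group and $\varphi$ is continuous, then $\varphi=\tau\circ\pi$ for a continuous homomorphism $\pi:X\to\HH$ which sends $z$ to the unit translation.
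\end{prop}

\begin{proof}
Take a periodic action on $\Omega$ whose translation number is a positive multiple of $\varphi$. Since $\varphi(z)>0$, we may use $z$ as a new period. If $z^ks\le x^ns<z^{k+1}s$, then $\varphi(z^{-k}x^n)\ge0\ge\varphi(z^{-k-1}x^n)$, that is, $k\le n\varphi(x)\le k+1$. So the new translation number is $\varphi$.

For the second assertion we may assume that $\varphi$ is not a homomorphism, since otherwise $X$ can act by translations. We modify $\Omega$ without changing the translation number. First pass to its Dedekind completion. The interval $[o,zo]$ is then compact and meets every orbit. By Zorn's lemma we may replace $\Omega$ by a minimal nonempty closed $X$-invariant subset, so that all orbits are dense. If there were an isolated point, then all points would be isolated, $\Omega$ would be isomorphic to $\Z$, and $\varphi$ would be a homomorphism. Hence distinct pairs of adjacent points are disjoint, and we collapse each such pair to a point. Now $\Omega$ is Dedekind complete and densely ordered, and all orbits are still dense.

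Define $\theta(s)=\inf\{xs\mid\varphi(x)>0\}$, so that $\theta(s)\ge s$. We claim that $\theta$ is the identity. The map $\theta$ is nondecreasing and commutes with $X$. Its image is therefore dense, so it is continuous and onto. Suppose that it is not the identity. Its set of fixed points is closed and $X$-invariant, hence empty, so $(\theta^n(s))_n$ is unbounded above for every $s$. Some $y\in X$ acts nontrivially and fixes a point $t$. Indeed, otherwise $X$ would act through an Archimedean totally ordered group, which is commutative by H\"older's theorem~\cite{Fuc63}, and $\varphi$ would be a homomorphism. After inverting $y$ if necessary, there is $s$ with $y\theta(s)>\theta(s)$. Choose $x$ with $\varphi(x)>0$ and $xs<y\theta(s)$. Then $y^{-1}xs<\theta(s)$, so $\varphi(y^{-1}x)\le0$. But $x\ge\theta$ pointwise, and so
\[(y^{-1}x)^nt\ge(y^{-1}\theta)^n(t)=\theta^n(t).\]
This gives $\varphi(y^{-1}x)>0$, a contradiction.

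Let $s<t$. By the claim there is $x$ with $\varphi(x)>0$ and $xs<t$. For $y$ near $e$ we have $\varphi(y^{-1}x)>0$, and hence $ys<xs<t$. Applying this to $y^{-1}$ gives also $yt>s$ for $y$ near $e$. Thus all orbit maps are continuous. Since $X$ is separable and orbits are dense, $\Omega$ is separable, and so it is isomorphic to $\R$. Choose the isomorphism so that $z$ becomes the unit translation. The resulting homomorphism is continuous, because pointwise convergence in $\HH$ is uniform.
\end{proof}

\begin{remark}\label{rmk countable}
Given a periodic action of $X$, we may apply Proposition~\ref{prop line} to $X\times\Z$, with $(e,1)$ acting as the period. Hence, on a countable group, the circular quasimorphisms are exactly the positive multiples of the functions $\tau\circ\pi$, where $\pi:X\to\HH$ is a homomorphism. \qede
\end{remark}

\section{Extreme points of sets of quasimorphisms}\label{sec extreme}

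\subsection{Additivity along an extremal commutator}
The next proposition holds for every quasimorphism. It says that the defect almost disappears when suitable commutators are inserted between the factors of a product.

\begin{prop}[Insertion inequality]\label{prop insert}
Assume that $\varphi$ is a quasimorphism and $x,y\in X$. Let $\eps=D(\varphi)-\varphi([x,y])$ and $t_i=[x^i,y]$. Then for all $i,k\in\N$ and $g_1,\dots,g_k\in X$,
\begin{align}\label{insert}
\sum_{j=1}^k\varphi(t_{i-1}g_j)-k\eps\ \le\ \varphi(t_ig_1\,t_ig_2\cdots t_ig_k)\ \le\ \sum_{j=1}^k\varphi(t_{i+1}g_j)+k\eps.
\end{align}
\end{prop}

\begin{proof}
For any $p,h_1,\dots,h_k\in X$, the element $ph_1\cdots ph_k$ is the product of $p^k$ and of one conjugate of each $h_j$. Therefore
\[\Big|\varphi(ph_1\cdots ph_k)-k\varphi(p)-\sum_{j=1}^k\varphi(h_j)\Big|\le kD(\varphi).\]
Now $t_{i+1}t_i^{-1}=x^i[x,y]x^{-i}$ for $i\ge0$. For the first inequality take $p=t_it_{i-1}^{-1}$ and $h_j=t_{i-1}g_j$, so that $\varphi(p)=D(\varphi)-\eps$. For the second take $p=t_it_{i+1}^{-1}$ and $h_j=t_{i+1}g_j$, so that $\varphi(p)=\eps-D(\varphi)$.
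\end{proof}

When $\eps=0$, the case $k=1$ shows that $\varphi(t_ig)$ increases with $i$ to a finite limit $F(g)$. The middle term of~\eqref{insert} then tends to $\sum_jF(g_j)$. We shall apply Proposition~\ref{prop criterion} to a limit of such functions $F$.

\subsection{The extreme point theorem}
In this subsection $S$ is a nonempty compact convex set of quasimorphisms on $X$, and there are $u\in X$ and $\kappa\in\N$ such that
\begin{align}\label{standing}
\varphi(u)=1\quad\text{and}\quad D(\varphi)\le\kappa\qquad\text{for all }\varphi\in S.
\end{align}
The element $u$ need not be central. Let
\[X^+_S=\big\{x\in X\ \big|\ \varphi(x)>0\text{ for all }\varphi\in S\big\},\qquad X^-_S=\big\{x^{-1}\ \big|\ x\in X^+_S\big\}.\]
The main step is the following finite version of the hypothesis of Proposition~\ref{prop criterion}.

\begin{prop}[Circularity on a finite set]\label{prop finite}
Assume that $X_S^+$ is closed under multiplication. Let $g_0\in X$, let $N\in\N$, and let $A\subseteq X$ be a finite set containing $e$ and $u^{\pm(2\kappa+1)}$. Then there exist $\varphi\in S$, $F:X\to\R$ and $d\in[0,4\kappa+1]$ such that
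\begin{enumerate}
\item[(a)] $|F-\varphi|\le2\kappa$ on $X$;
\item[(b)] $\varphi(g_0)\ge\max_{\psi\in S}\psi(g_0)-\kappa/N$;
\item[(c)] $F(a)\in\Lambda_d$ and $\Delta F(a,a';b,b')\le d$ for all $a,a',b,b'\in A$.
\end{enumerate}
\end{prop}

\begin{proof}
The set $X_S^-$ is an invariant semigroup. If $g\in X_S^-$ and $h\in X$, then $(gh)^n\in X_S^-h^n$ by~\eqref{collect}, and so $n\varphi(gh)\le n\varphi(h)+\kappa$ for $\varphi\in S$. Hence
\begin{align}\label{monotone}
\varphi(gh)\le\varphi(h)\qquad\text{for all } g\in X_S^-,\ h\in X,\ \varphi\in S.
\end{align}

\emph{Step 1: commutators which are extremal for all near maximisers.} Let
\[M=\sup_{\varphi\in S}\big(N\varphi(g_0)+D(\varphi)\big).\]
By Theorem~\ref{thm bavard}, for each $n\in\N$ there are $\varphi_n^0\in S$ and a commutator $c_n=[x_n,y_n]$ with $N\varphi_n^0(g_0)+\varphi^0_n(c_n)\ge M-1/n$. Define
\[\eps_n(\varphi)=M-N\varphi(g_0)-\varphi(c_n),\qquad w_n=g_0^{Nn}\,c_n^{\,n}\,u^{-\lfloor Mn\rfloor}.\]
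Then for every $\varphi\in S$,
\begin{align}\label{penalty}
0\le D(\varphi)-\varphi(c_n)\le\eps_n(\varphi),\qquad\big|\varphi(w_n)+n\eps_n(\varphi)\big|\le3\kappa.
\end{align}
Let $\Sigma$ be the set of sequences $\sigma=(\varphi_n)$ in $S$ with $\sup_nn\eps_n(\varphi_n)<\infty$. It contains $(\varphi_n^0)$. Fix a free ultrafilter $\omega$ on $\N$ and write $t_{i,n}=[x_n^i,y_n]$. For $\sigma\in\Sigma$ and $i\ge0$ put
\[\varphi_\sigma=\lim_{n\to\omega}\varphi_n\in S,\qquad F^i_\sigma(g)=\lim_{n\to\omega}\varphi_n(t_{i,n}\,g),\qquad\alpha^i_\sigma=\lim_{n\to\omega}\varphi_n(t_{i,n}\,w_n).\]
Multiplication by a commutator changes the value of any $\varphi\in S$ by at most $2\kappa$. So $F^i_\sigma(g)$ and $\alpha^i_\sigma$ are finite and bounded in $i$. Since $\eps_n(\varphi_n)\to0$, the error terms in~\eqref{insert} vanish in the limit along $\omega$. In particular, $F^i_\sigma(g)$ and $\alpha^i_\sigma$ are nondecreasing in $i$. Denote their limits by $F_\sigma(g)$ and $\alpha_\sigma$. Using also $N\varphi_\sigma(g_0)\ge M-\kappa$, we have
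\begin{align}\label{sigma bounds}
|F_\sigma-\varphi_\sigma|\le2\kappa,\qquad-\infty<\alpha_\sigma\le5\kappa,\qquad\varphi_\sigma(g_0)\ge\max_{\psi\in S}\psi(g_0)-\frac\kappa N.
\end{align}

\emph{Step 2: an inequality for cross differences.} Let $g_1,\dots,g_k,a,b\in X$ and
\begin{align}\label{def E}
E(\sigma)=\alpha_\sigma+\sum_{j=1}^kF_\sigma(g_j)+F_\sigma(ba).
\end{align}
We claim that if $E(\sigma)<0$ for all $\sigma\in\Sigma$, then
\begin{align}\label{key}
E(\sigma)+\Delta F_\sigma(a,a';b,b')\le0\qquad\text{for all }\sigma\in\Sigma,\ a',b'\in X.
\end{align}
Fix $i\in\N$, abbreviate $t=t_{i,n}$, and let
\[U_n=a\,(tw_n)(tg_1)\cdots(tg_k)\,tb,\qquad V_n=a'tb'.\]
Let $J=\{n\mid U_n\notin X_S^-\}$, and suppose that $J\in\omega$. For $n\in J$ choose $\psi_n\in S$ with $\psi_n(U_n)\ge0$, and for $n\notin J$ let $\psi_n=\varphi_n^0$. The difference $\psi(U_n)-\psi(w_n)$ is bounded uniformly in $n$ and $\psi\in S$. So~\eqref{penalty} shows that $\sigma=(\psi_n)$ belongs to $\Sigma$. Since $U_n$ is conjugate to $(tw_n)(tg_1)\cdots(tg_k)(t\,ba)$, the second inequality in~\eqref{insert} gives
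\[0\le\lim_{n\to\omega}\psi_n(U_n)\le\alpha^{i+1}_\sigma+\sum_{j=1}^kF^{i+1}_\sigma(g_j)+F^{i+1}_\sigma(ba)\le E(\sigma)<0.\]
This contradiction shows that $J\notin\omega$.

Now let $\sigma=(\varphi_n)\in\Sigma$ be arbitrary. By~\eqref{monotone}, $\varphi_n(U_nV_n)\le\varphi_n(V_n)$ for $n\notin J$. The element $V_n$ is conjugate to $t\,b'a'$, and $U_nV_n$ is conjugate to
\[(tw_n)(tg_1)\cdots(tg_k)(t\,ba')(t\,b'a).\]
Hence the first inequality in~\eqref{insert} gives
\[\alpha_\sigma^{i-1}+\sum_{j=1}^kF_\sigma^{i-1}(g_j)+F_\sigma^{i-1}(ba')+F_\sigma^{i-1}(b'a)\le F^i_\sigma(b'a').\]
Letting $i\to\infty$ proves~\eqref{key}.

\emph{Step 3: exposing a point.} Let $B=A^2$, which contains $A$. Let $v_\sigma\in\R^B$ be the restriction of $F_\sigma$ to $B$, and let $Z$ be the closure of $\{v_\sigma\mid\sigma\in\Sigma\}$. The set $Z$ is compact. Choose $q\in\R^B$ which is smaller, in every coordinate, than every point of $Z$. Let $v$ be a point of $Z$ at maximal Euclidean distance from $q$. Then $\xi=v-q$ has positive coordinates, and $v$ is the unique maximiser of $\langle\xi,\cdot\rangle$ on $Z$.

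For $r\in\N$, let $m_r\in\N^B$ be obtained by rounding up the coordinates of $r\xi$. Let $l_r$ be the integer part of $\sup_\sigma\big(\alpha_\sigma+\langle m_r,v_\sigma\rangle\big)$, and put
\[E_r(\sigma)=\alpha_\sigma+\langle m_r,v_\sigma\rangle+F_\sigma\big(u^{-l_r}\big).\]
The last term is within $2\kappa$ of $-l_r$, so the numbers $\sup_\sigma E_r(\sigma)$ are bounded. From now on $r$ runs through a subsequence along which they converge to some $\beta\in\R$. For any choice of $\sigma_r\in\Sigma$, along this or any further subsequence,
\begin{align}\label{concentrate}
\inf_rE_r(\sigma_r)>-\infty\quad\Longrightarrow\quad v_{\sigma_r}\to v.
\end{align}
Indeed, fix $\sigma\in\Sigma$. Then $E_r(\sigma)-E_r(\sigma_r)$ is bounded above in $r$. By~\eqref{sigma bounds}, so is $\langle m_r,v_\sigma-v_{\sigma_r}\rangle$. Dividing by $r$, we see that every cluster point $v'$ of $(v_{\sigma_r})$ satisfies $\langle\xi,v'\rangle\ge\langle\xi,v_\sigma\rangle$. As $\sigma$ is arbitrary, $v'=v$.

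Choose $\sigma_r$ with $E_r(\sigma_r)\to\beta$. By Tychonoff's theorem the pairs $(\varphi_{\sigma_r},F_{\sigma_r})$ have a cluster point $(\varphi,F)$. It satisfies (a) and (b) by~\eqref{sigma bounds}, and the restriction of $F$ to $B$ is $v$ by~\eqref{concentrate}.

\emph{Step 4: the subgroup of values.} Let $m\in(\N\cup\{0\})^B$ satisfy $\beta+\langle m,v\rangle<0$. For all large $r$, the function $\sigma\mapsto E_r(\sigma)+\langle m,v_\sigma\rangle$ is negative on all of $\Sigma$. Otherwise, for infinitely many $r$ it would be nonnegative at some $\sigma_r'$; then $v_{\sigma_r'}\to v$ by~\eqref{concentrate}, and we would get $\beta+\langle m,v\rangle\ge0$. For any $a,b\in A$ this function has the form~\eqref{def E}, because $m_r(ba)\ge1$. We apply~\eqref{key} at $\sigma_r$ and let $r\to\infty$. This shows that for all $a,a',b,b'\in A$,
\begin{align}\label{phase}
\beta+\langle m,v\rangle<0\quad\Longrightarrow\quad\Delta F(a,a';b,b')\le-\big(\beta+\langle m,v\rangle\big).
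\end{align}

Let $\Lambda$ be the closure of the set of all numbers $\langle m,v\rangle$ with $m\in(\N\cup\{0\})^B$. It is a closed additive submonoid of $\R$ containing $F(A)$. By (a),
\[1\le F\big(u^{2\kappa+1}\big)\le4\kappa+1,\qquad F\big(u^{-(2\kappa+1)}\big)\le-1,\]
so $\Lambda$ contains numbers of both signs. If $\lambda,\mu\in\Lambda$ have opposite signs, then there are $j,k\in\N$ with $j\lambda+k\mu$ arbitrarily close to $0$, and hence $-\lambda\in\Lambda$. So $\Lambda$ is a closed subgroup, and $\Lambda=\Lambda_d$ for some $d\in[0,4\kappa+1]$. If $d>0$, we can choose $m$ with $-d\le\beta+\langle m,v\rangle<0$. If $d=0$, we can make $\beta+\langle m,v\rangle$ negative and arbitrarily close to $0$. In both cases~\eqref{phase} gives (c).
\end{proof}

We can now prove the central result of this note.

\begin{thm}[Extreme points are translation numbers]\label{thm extreme}
Assume that $S$ is a nonempty compact convex set of quasimorphisms on a group $X$ which satisfies~\eqref{standing}. Then $X_S^+$ is closed under multiplication if and only if every extreme point of $S$ is circular.
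\end{thm}

\begin{proof}
Assume that the extreme points are circular, and let $x,y\in X_S^+$. The continuous affine function $\varphi\mapsto\varphi(xy)$ attains its minimum on $S$ at an extreme point. This minimum is positive by~\eqref{tau semigroup}, so $xy\in X_S^+$.

Conversely, assume that $X_S^+$ is closed under multiplication. The triples $(\varphi,F,d)$ with $\varphi\in S$, $|F-\varphi|\le2\kappa$ and $0\le d\le4\kappa+1$ form a compact space. The set $\{(\lambda,d)\mid\lambda\in\Lambda_d\}$ is closed in $\R\times[0,\infty)$, so conditions (b) and (c) of Proposition~\ref{prop finite} are closed. Let $R$ be the set of those $\varphi$ which belong to a triple satisfying (c) with $A=X$. Then $R$ is compact, and its members are circular by Proposition~\ref{prop criterion}. Letting $A$ and $N$ increase in Proposition~\ref{prop finite}, we obtain from the finite intersection property that
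\[\max_{\varphi\in R}\varphi(g_0)=\max_{\varphi\in S}\varphi(g_0)\qquad\text{for all }g_0\in X.\]
Apply this to $g_0=g_1^{m_1n}\cdots g_k^{m_kn}$, where $g_j\in X$ and $m_j\in\Z$, divide by $n$, and let $n\to\infty$. It follows that $\varphi\mapsto\sum_jm_j\varphi(g_j)$ has the same maximum on $R$ as on $S$. By scaling and approximation this holds for real coefficients, that is, for every continuous linear functional on $\R^X$. Hence $S=\overline{\conv}(R)$. By Milman's converse theorem~\cite{Phe01}, a closed set whose closed convex hull is compact contains all the extreme points of that hull. So every extreme point of $S$ lies in $R$.
\end{proof}

\begin{cor}[Characterisation of translation numbers]\label{cor single}
A quasimorphism $\varphi$ is circular if and only if $\{x\mid\varphi(x)>0\}$ is closed under multiplication. If $X$ is countable, this holds if and only if $\varphi$ is a positive multiple of $\tau\circ\pi$ for some homomorphism $\pi:X\to\HH$.
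\end{cor}

\begin{proof}
The case $\varphi=0$ is trivial. Otherwise choose $u$ with $\varphi(u)>0$, apply Theorem~\ref{thm extreme} to $S=\{\varphi/\varphi(u)\}$, and use Remark~\ref{rmk countable}.
\end{proof}

\section{Separation theorems in non-commutative groups}\label{sec separate}

\subsection{The Minkowski functional of a cone}
In order to use Theorem~\ref{thm extreme} we must produce quasimorphisms from a cone, and for this we need to bound commutators. For $x\in X$ let $K_x=x^X(x^{-1})^X$. This set is invariant, and it consists of the commutators $[x',y]$ with $x'\in x^X$ and $y\in X$. The following is a variant of the computation behind the splitting lemma~\cite[Lemma 2.10]{Pol18}.

\begin{prop}[Powers of a commutator]\label{prop powers}
For all $x,y\in X$ and $n\in\N$ we have $[x,y]^{2n}\in K_yK_x^n$.
\end{prop}

\begin{proof}
Write $[x,y]=x\cdot yx^{-1}y^{-1}$. By~\eqref{collect}, $[x,y]^n$ lies both in $x^n\big((x^{-1})^X\big)^n$ and in $\big(x^X\big)^nyx^{-n}y^{-1}$. Multiplying, we get $[x,y]^{2n}\in[x^n,y]K_x^n$. Finally, $[x^n,y]=(x^nyx^{-n})y^{-1}\in K_y$.
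\end{proof}

\begin{definition}[Minkowski functional and states of a cone]
Let $P\ne X$ be a convex cone with unit $z$. Define
\[\rho_P(x)=\inf\Big\{\frac mn\ \Big|\ m\in\Z,\ n\in\N,\ z^mx^{-n}\in P\Big\}.\]
A state of $P$ is a quasimorphism $\varphi$ such that $\varphi(z)=1$ and $\varphi\ge0$ on $P$. The set of states is denoted by $S_P$.
\end{definition}

\begin{prop}[Properties of the Minkowski functional]\label{prop rho}
Assume that $P\neq X$ is a convex cone with unit $z$. Then $\rho=\rho_P$ is finite and constant on conjugacy classes, and for all $x,y\in X$:
\begin{enumerate}
\item[(a)] $\rho(x^n)=n\rho(x)$ for $n\ge0$, and $\rho(xz)=\rho(x)+1$;
\item[(b)] if $\rho(x^{-1})<0$ then $x\in P$, and if $x\in P$ then $\rho(x^{-1})\le0$;
\item[(c)] if $\rho(x)<0$ then $\rho(xy)\le\rho(y)$;
\item[(d)] $\rho(xy)\le\rho(x)+\rho(y)+1$ and $\rho([x,y])\le1$.
\end{enumerate}
\end{prop}

\begin{proof}
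Some positive power of $z$ lies in $P$, so $z\in P$. No negative power does, since otherwise $z^{-1}\in P$ and $P=X$. Thus $z^mx^{-1}\in P$ and $z^kx\in P$ imply $m+k\ge0$, and
\[\ell(x)=\min\{m\in\Z\mid z^mx^{-1}\in P\}\]
is a well-defined integer. The function $\ell$ is subadditive, $\ell(xz)=\ell(x)+1$, and $\ell(x^n)\ge-n\ell(x^{-1})$ for $n\in\N$. Also, $\ell(x)\le0$ if and only if $x^{-1}\in P$. By Fekete's lemma, $\rho(x)=\lim_n\ell(x^n)/n$ is finite and satisfies (a). It is constant on conjugacy classes because $|\ell(yx^ny^{-1})-\ell(x^n)|\le\ell(y)+\ell(y^{-1})$.

If $\rho(x^{-1})<0$, then $\ell(x^{-n})<0$ for some $n$, so $x^n\in P$ and $x\in P$. The other half of (b) is clear. If $\rho(x)<0$, then by (b) we have $\ell\le0$ on $x^X$. So~\eqref{collect} gives $\ell((xy)^n)\le\ell(y^n)$, which proves (c). Applying (c) to $xz^{-k}$, where $k=\lfloor\rho(x)\rfloor+1$, gives the first inequality in (d).

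It follows that $\delta(x)=\sup\{\rho(g)\mid g\in K_x\}$ is finite. By Proposition~\ref{prop powers}, for $x'\in x^X$,
\[2n\rho([x',y])\le\delta(y)+n\delta(x)+n.\]
Divide by $n$, let $n\to\infty$, and take the supremum over $x'$ and $y$. We get $2\delta(x)\le\delta(x)+1$, which completes the proof of (d).
\end{proof}

The next proposition is a duality of Bavard type. The linearisation used in its proof is borrowed from Calegari and Zhuang~\cite{CZ11} and Kawasaki~\cite{Kaw17}.

\begin{prop}[Existence of states]\label{prop states}
Assume that $P\ne X$ is a convex cone with unit $z$. Then $S_P$ is compact and convex, every state has defect at most $1$, and $\rho_P(x)=\max_{\varphi\in S_P}\varphi(x)$ for all $x\in X$.
\end{prop}

\begin{proof}
Write $\rho=\rho_P$. Every state satisfies $\varphi\le\rho$ by the definition of $\rho$. Conversely, a quasimorphism $\varphi\le\rho$ is a state by Proposition~\ref{prop rho}(a),(b). For such $\varphi$ we have $-\rho(x^{-1})\le\varphi(x)\le\rho(x)$, and $D(\varphi)\le1$ by Theorem~\ref{thm bavard}. Hence $S_P$ is compact and convex.

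Fix $x_0\in X$. It remains to find a quasimorphism $\varphi\le\rho$ with $\varphi(x_0)=\rho(x_0)$. On the free abelian group with basis $\{\mathbf e_x\mid x\in X\}$, define
\[p\Big(\sum_{j=1}^km_j\mathbf e_{x_j}\Big)=\lim_{n\to\infty}\frac1n\,\rho\big(x_1^{m_1n}\cdots x_k^{m_kn}\big).\]
Exchanging two adjacent factors in a product multiplies it by one commutator. By Proposition~\ref{prop rho}(d), this changes $\rho$ by at most $2$. Therefore the sequence $\rho(x_1^{m_1n}\cdots x_k^{m_kn})$ is subadditive up to a constant. It is also bounded below by a linear function of $n$, since $\rho(g)\ge-\rho(g^{-1})-1$. So the limit exists and is finite. The same exchange argument shows that $p$ does not depend on how the sum is written, and that $p$ is subadditive. It is clearly positively homogeneous. The Hahn-Banach theorem over $\Q$ now gives a real-valued additive function $L\le p$ with $L(\mathbf e_{x_0})=p(\mathbf e_{x_0})=\rho(x_0)$.

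Let $\varphi(x)=L(\mathbf e_x)$, so that $\varphi\le\rho$. Since $p$ vanishes at $\pm(\mathbf e_{x^k}-k\mathbf e_x)$, we have $\varphi(x^k)=k\varphi(x)$ for $k\in\Z$. Every conjugate of $y$ is a commutator times $y$, so by~\eqref{collect} the element $(xy)^ny^{-n}x^{-n}$ and its inverse are products of $n$ commutators. Hence $p\le2$ at $\pm(\mathbf e_{xy}-\mathbf e_y-\mathbf e_x)$, and $\varphi$ is a quasimorphism.
\end{proof}

\subsection{Hahn-Banach separation}
Let $P$ be a convex cone with unit $z$. We say that a periodic action \emph{supports} $P$ if its period is $z$, and there is a point $s_0$ with $ps_0\ge s_0$ for all $p\in P$. The translation number of such an action is a state.

\begin{thm}[Hahn-Banach separation for cones]\label{thm cone}
Assume that $X$ is a group and $P\ne X$ is a convex cone with unit $z$. Then every extreme point of $S_P$ is the translation number of an action which supports $P$. Moreover, for every $x\in X$,
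\begin{align}\label{max formula}
\rho_P(x)=\max\big\{\tau(x)\ \big|\ \tau\text{ is the translation number of an action which supports }P\big\},
\end{align}
and if $x\notin P$ then there is an action which supports $P$ and satisfies $\tau(x)\le0$.

If $X$ is a separable topological group and $P$ has nonempty interior, in particular if $X$ is countable and discrete, then all these actions may be taken to be continuous homomorphisms $\pi:X\to\HH$ such that $\pi(z)$ is the unit translation and $\pi(p)(0)\ge0$ for all $p\in P$.
\end{thm}

\begin{proof}
By Proposition~\ref{prop states}, the set $S=S_P$ satisfies~\eqref{standing} with $u=z$ and $\kappa=1$, and $X_S^-=\{x\mid\rho_P(x)<0\}$. By Proposition~\ref{prop rho}(c) this set is closed under multiplication, and hence so is $X_S^+$. Let $\varphi$ be an extreme point of $S$. By Theorem~\ref{thm extreme} it is circular. By Proposition~\ref{prop line} it is the translation number of an action with period $z$ on a chain $\Omega$, which we may take to be Dedekind complete.

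Fix $s\in\Omega$. For $p\in P$ we have $\varphi(zp)>0$, and so $ps>z^{-1}s$. Thus $s_0=\inf Ps$ exists, and
\[ps_0=\inf pPs\ge\inf Ps=s_0\qquad\text{for all }p\in P.\]
So the action supports $P$. The maximum in Proposition~\ref{prop states} is attained at an extreme point, which proves~\eqref{max formula}. If $x\notin P$, then $\rho_P(x^{-1})\ge0$ by Proposition~\ref{prop rho}(b), and we apply~\eqref{max formula} to $x^{-1}$.

Finally, assume that $P\supseteq yV$, where $V$ is a symmetric neighbourhood of $e$. A state $\varphi$ is at least $-\varphi(y)-1$ on $V$, so by symmetry it is bounded on $V$. For fixed $x$ and $n$, and for $x'$ close enough to $x$, we have $(x')^nx^{-n}\in V$, and so
\[n\,|\varphi(x')-\varphi(x)|\le\sup_V|\varphi|+1.\]
Hence $\varphi$ is continuous. If $X$ is separable, Proposition~\ref{prop line} allows us to take $\Omega=\R$ with a continuous action. After conjugating by a translation, $s_0=0$.
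\end{proof}

\begin{remark}
If $P$ is invariant, we may restrict a supporting action to the orbit of $s_0$, and then $ps\ge s$ for all $p\in P$ and all $s$. This applies to the positive cone of a partially ordered group which is unperforated, that is, in which $x^n\ge e$ implies $x\ge e$. Thus every unperforated order with a central unit $z\neq e$ extends to a left-invariant total preorder in which $z$ is strictly positive and its powers are cofinal. If $X$ is commutative then translation numbers are additive, and~\eqref{max formula} reduces to the formula of Goodearl and Handelman~\cite{GH76}. \qede
\end{remark}

\begin{example}[Closure under roots is needed]
Let $X$ be the universal cover of $\mathrm{Sp}_{2n}(\R)$, where $n\ge2$. It carries a quasimorphism $\varphi$ with $\varphi(z)=1$ for some central $z$; see~\cite{BH12}. The set $Q=\{x\mid\varphi(x)\ge D(\varphi)\}$ is a proper invariant semigroup, and for every $x$ some $z^mx$ lies in $Q$. But $X$ is generated by the conjugates of a noncentral element of finite order in $\mathrm{SU}(n)$, so it acts trivially on every chain. By Theorem~\ref{thm cone}, the only convex cone containing $Q$ is $X$. \qede
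\end{example}

We pass from cones to sets by the usual homogenisation.

\begin{definition}[Strongly convex set]
A set $C\subseteq X$ is strongly convex if there is a convex cone $P\subseteq X\times\Z$ such that $C=\{x\mid(x,1)\in P\}$.
\end{definition}

Strongly convex sets are convex. In a commutative group the converse holds, since we may take $P$ to be the set of $(x,k)\in X\times\N$ such that $x^n\in C^{nk}$ for some $n\in\N$. In any group, the half-space $\{x\mid\pi(x)(0)\le1\}$ defined by a homomorphism $\pi:X\to\HH$ is strongly convex, with $P=\{(x,k)\mid\pi(x)(0)\le k\}$. Hence strong convexity is necessary for a set to be an intersection of such half-spaces.

\begin{thm}[Hahn-Banach separation for sets]\label{thm sets}
Assume that $X$ is a connected separable topological group, $C$ is a strongly convex neighbourhood of $e$, and $x_0\notin C$. Then there is a continuous homomorphism $\pi:X\to\HH$ such that
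\[\sup_{c\in C}\pi(c)(0)\le1\le\tau\big(\pi(x_0)\big).\]
In particular, $\sup_{c\in C}\tau(\pi(c))\le\tau(\pi(x_0))$.
\end{thm}

\begin{proof}
Let $P\subseteq X\times\Z$ be a convex cone which defines $C$. It has nonempty interior and omits $(x_0,1)$. Every $x\in X$ lies in $C^k$ for all large $k$, and then $(x,k)\in P$. So $(e,1)$ is a unit. Theorem~\ref{thm cone} gives a continuous homomorphism $\tilde\pi:X\times\Z\to\HH$ with $\tilde\pi(c,0)(0)\ge-1$ for $c\in C$, and $\tau(\tilde\pi(x_0,0))\le-1$. Take $\pi(x)(s)=-\tilde\pi(x,0)(-s)$.
\end{proof}

\section{Commutativity of locally convex groups}\label{sec lc}

A topological group is \emph{locally convex} if $e$ has a base of convex neighbourhoods. Example~\ref{ex H} shows that a connected non-commutative group can have a proper convex neighbourhood of $e$. We end by showing that it cannot have arbitrarily small ones. Following~\cite{BG16}, a group is \emph{semidivisible} if for some prime $p$ every element is a $p$-th power.

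\begin{thm}[Connected locally convex groups]\label{thm lc}
Assume that $X$ is a connected locally convex topological group. Then $X$ is commutative, and it is topologically isomorphic to a subgroup of a locally convex vector space. If $X$ is also complete and semidivisible, then it is the additive group of a complete locally convex vector space.
\end{thm}

\begin{proof}
Let $C$ be a convex neighbourhood of $e$, and let $V$ be a symmetric neighbourhood of $e$ with $V^2\subseteq C$. If $x\in V$ and $y\in V^k$, then
\[(yxy^{-1})^{2k}=yx^{2k}y^{-1}\in V^{4k}\subseteq C^{2k},\]
and so $yxy^{-1}\in C$. Since $X$ is connected, $C$ contains every conjugate of $V$. As $C$ is arbitrary, $e$ has a base of invariant symmetric neighbourhoods. Choose one, $W$, with $W^5\subseteq C$.

We claim that $K_x\subseteq C$ for every $x\in X$. This is clear for $x=e$, so it is enough to show that $K_x\subseteq C$ implies $K_{xv}\subseteq C$ for $v\in W$. Let $g\in K_{xv}$. Since $K_{xv}\subseteq K_xW^2$, we can write $g=[x',y]w$ with $x'\in x^X$, $y\in X$ and $w\in W^2$. Choose $k\in\N$ with $y\in W^k$ and let $n=2k$, so that $K_y\subseteq W^n$. By~\eqref{collect} and Proposition~\ref{prop powers},
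\[g^{2n}\in[x',y]^{2n}W^{4n}\subseteq K_x^nW^{5n}\subseteq C^{2n}.\]
Hence $g\in C$, which proves the claim. Thus every commutator lies in every neighbourhood of $e$, and $X$ is commutative.

For a symmetric convex neighbourhood $C$ of $e$, consider the Minkowski functional $\rho_C(x)=\inf\{m/n\mid m,n\in\N,\ x^n\in C^m\}$ of~\cite{BG16}. It is finite, symmetric and positively homogeneous, and it is subadditive because $X$ is commutative. It is continuous, since $\rho_C\le1/n$ on the neighbourhood $\{x\mid x^n\in C\}$. Also, $\rho_C(x)<1$ implies $x\in C$. Extend $\rho_C$ to a seminorm on $X\otimes\Q$, and let $E_C$ be the real Banach space obtained by factoring out its kernel and completing. The natural homomorphism $X\to\prod_CE_C$ is then a topological embedding. If $X$ is complete and semidivisible, its image is a closed $\Z[1/p]$-submodule for some prime $p$, and hence a closed linear subspace.
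\end{proof}

\section{Conclusion}
For convex cones with a central unit, the Hahn-Banach theorem holds in every group once additive functions are replaced by translation numbers. No further separating functions are needed, because every extreme state is a translation number. We leave two questions open. We do not know whether every open convex neighbourhood of $e$ in a connected group is strongly convex. We also do not know whether a nontrivial unperforated partially ordered group must act nontrivially on a chain when it has an order unit which is not central.

\end{document}
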